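# Second Order Bounds for Contextual Bandits Cannot Be Horizon Free

Claude

*Autonomous unpublished manuscript*

## Abstract

Second order regret bounds replace the horizon $T$ by the total noise variance $\Lambda$. For a reward class $\mathcal F$ of eluder dimension $d$, Pacchiano proved a bound with leading term $d\sqrt{\Lambda\log T\,\log(T|\mathcal F|)}$. He suggested that it should improve to $\sqrt{d\Lambda\log|\mathcal F|}$, perhaps for the same algorithm. We show that the horizon cannot be removed: already for $d=1$, a bound that does not involve $T$ must be $\Omega(|\mathcal F|+\sqrt{|\mathcal F|\Lambda})$.

The reason is that $\Lambda$ is not the statistic that governs regret. With known variances, the optimal leading term is determined by the Lorentz norm $\sum_t\sigma_{(t)}/\sqrt t$ of the sorted standard deviations. Not knowing the variances costs a further factor $\Theta(\sqrt{\log T})$. Over a polynomial range of $\Lambda$, the minimax expected regret is $\sqrt{d\Lambda\log T\,\log(T|\mathcal F|)}$ up to universal constants. Thus Pacchiano's leading term can be improved by $\sqrt d$ and by nothing more. Finally, no choice of valid confidence radii lets his algorithm gain this factor.

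## 1 Introduction

A learner who chooses actions from contextual information should do better when its feedback is more precise. Second order bounds express this by measuring regret against the total variance $\Lambda=\sum_{t\le T}\sigma_t^2$ of the observed rewards. Ideally, such a bound would not depend on the number of rounds at all.

For linear rewards in dimension $d$, Zhao et al. [15] obtained regret $\widetilde O(d\sqrt\Lambda+d)$ without knowing the variances. Wang et al. [10] treated general classes that model the whole reward distribution. Pacchiano [8] and Jia et al. [4] assumed only that the mean reward belongs to a class $\mathcal F$ of eluder dimension $d$. Theorem 5.10 of [8] states that, with probability $1-\delta$,

$$\mathrm{Regret}(T)=O\Big(d\sqrt{\Lambda\,\log T\,\log(T|\mathcal F|/\delta)}+d\,\log T\,\log(T|\mathcal F|/\delta)\Big).\tag{1}$$

That paper proposes $\sqrt{d\Lambda\log|\mathcal F|}$ as the optimal leading term, and suggests that a sharper analysis of its Algorithm 3 might reach it. The heavy-tailed extension of Ye et al. [13] is also linear in $d$ when the variances are unknown.

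The factor $\sqrt{\log T}$ in (1) looks like an artifact. It comes from sorting the rounds into $\log T$ buckets by uncertainty and applying Cauchy–Schwarz, and it is absent from the equal-variance bounds of [8]. Existing lower bounds do not account for it. Jia et al. [4] prove $\Omega(\sqrt{d\Lambda}+d)$ for long horizons. He and Gu [2] prove $\Omega(d\sqrt\Lambda/\log T)$ for linear rewards and a prescribed variance sequence. Li, Wang and Zhou [7] find a factor $\sqrt{\log T}$ in linear contextual bandits, but there the eluder dimension and the metric entropy themselves grow with $\log T$. For simple regret on a fixed action set, Zhao et al. [16] show that a harmonic mean of the variances replaces $\Lambda$.

**Contributions.** We show that the buckets correspond to a real obstruction. Let $D=d\log(|\mathcal F|/\delta)$. In the parameter ranges stated below, we prove the following.

1. For every profile of standard deviations, regret of order $\sqrt D\sum_t\sigma_{(t)}/\sqrt t$ is unavoidable up to an additive $D$, even with known variances (Theorem 4.1).
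2. Both logarithms in the leading term of (1) are necessary. For classes of polynomial size, so is its entire low order term (Theorem 2.1). A horizon-free bound must be polynomial in $|\mathcal F|$ (Corollary 5.2).
3. Relative to the rate in item 1, unknown variances cost exactly $\Theta(\sqrt{\log T})$ (Theorem 5.4).
4. Uncertainty filtered least squares has regret $\Omega(d\sqrt\Lambda)$ for every valid choice of radii (Theorem 5.5).

To show that the lower bounds are exact, we also prove two upper bounds that lose no logarithm (Propositions 4.3 and 5.3).

Several ingredients come from earlier work. A safe action is used to force exploration in [12, 4], and geometrically growing stages appear in [7]. Choosing contexts to exploit the learner's estimation error is the idea behind [6, 5]. We analyze our version of it by the second moment method [3]. The upper bounds combine testing by betting [11], clipped test functions [14], the reweighting loop of online set cover [1], and the counting argument of [9].

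## 2 Problem Definition

In round $t$ the learner sees a context $x_t$, plays an action $a_t$ from a finite set, and receives $r_t=f_\star(z_t)+\xi_t$, where $z_t=(x_t,a_t)$. An *environment* consists of $f_\star$ and a rule for producing contexts and rewards. The rule may be randomized and may depend on the past. We write $\mathbb E_t$ for expectation given everything that precedes $r_t$, including $a_t$, and we set

$$\sigma_t^2=\mathbb E_t[\xi_t^2],\qquad \Lambda_T=\sum_{t\le T}\sigma_t^2,\qquad \mathrm{Regret}(T)=\sum_{t\le T}\Big(\max_a f_\star(x_t,a)-f_\star(z_t)\Big).$$

**Assumption 2.1** (Realizability and boundedness). The function $f_\star$ belongs to a known finite class $\mathcal F$, and $\mathbb E_t[\xi_t]=0$. The quantities $|r_t|$, $|\xi_t|$, $|f|$ and $|f-f'|$ are at most $1$ for all $f,f'\in\mathcal F$.

This is the model of [8] with $B=1$. The variances are *known* if the variance of every action is announced with the context, and *unknown* if nothing is announced.

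**Definition 2.1** (Eluder dimension [9]). A sequence $z_1,\dots,z_n$ is $\epsilon$-independent if for every $i$ there are $f,f'\in\mathcal F$ with $\sum_{j<i}(f-f')(z_j)^2\le\epsilon^2$ and $(f-f')(z_i)>\epsilon$. Let $d(\mathcal F,\epsilon)$ be the greatest length of a sequence that is $\epsilon'$-independent for some $\epsilon'\ge\epsilon$. Let $d(\mathcal F)=\sup_{\epsilon>0}d(\mathcal F,\epsilon)$.

Sort the standard deviations as $\sigma_{(1)}\ge\dots\ge\sigma_{(T)}$. Their *Lorentz norm* is $\|\sigma\|_{2,1}=\sum_t\sigma_{(t)}/\sqrt t$. It satisfies

$$\sqrt{\Lambda_T}\le\|\sigma\|_{2,1}\le\sqrt{\Lambda_T(1+\log T)}.\tag{2}$$

The first inequality follows from $\sqrt t\,\sigma_{(t)}\le\|\sigma\|_{2,1}$, and the second is Cauchy–Schwarz. For equal variances, $\|\sigma\|_{2,1}\le2\sqrt{\Lambda_T}$.

Throughout, $c,C,C_0$ are positive universal constants, and $T$ exceeds a universal constant. The symbols $O$ and $\asymp$ hide only universal constants. A *$(d,L)$-problem* is a two-action class with $d(\mathcal F)\le d$ and $\log|\mathcal F|\le L$, together with a finite family of environments for it.

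**Definition 2.2.** The triple $(d,L,\delta)$ is *regular* if $\delta\le1/32$ and
$$C_0\log(d\log T)\le L\le\max\{d,\,40\log(1/\delta)\}.$$
We then write $D=d\,(L+\log(1/\delta))$.

Consider the minimax expected regret, with unknown variances, over environments that satisfy $\Lambda_T\le\Lambda$ almost surely. Let $\mathfrak R(T,d,L,\Lambda)$ be its supremum over classes with $d(\mathcal F)\le d$ and $\log|\mathcal F|\le L$. Our results determine this quantity.

**Theorem 2.1.** *Let $C_0\log(d\log T)\le L\le\max\{d,\log T\}$ and $D_T=d(L+\log T)$. If $D_T\log T\le\Lambda\le T^{0.9}/D_T$, then*

$$\mathfrak R(T,d,L,\Lambda)\asymp\sqrt{d\,\Lambda\,\log T\,(L+\log T)}+d\,\log T\,(L+\log T).$$

*If $L\le\log T$, the same holds whenever $\log T\le\Lambda\le T^{0.9}/D_T$.*

The proof is in Section 5.2.

## 3 Staircase Environments

Suppose a risky action has a single unknown mean, and the context announces the payoff of a safe action. This class has eluder dimension one. If the safe payoff decreases geometrically, the learner must test the risky action again at each new precision. If the noise decreases at a suitable rate, every test costs the same regret and the same variance. So $q$ tests behave like $q$ separate arms. We now build a general version of this example.

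We use rewards whose variance says nothing about their mean. For $0<2s^2\le b^2$ and $|\mu|b\le s^2/2$, let $Q_\mu$ be the law on $\{-b,0,b\}$ with
$$Q_\mu(\pm b)=\frac{s^2+\mu^2\pm\mu b}{2b^2}.$$

**Lemma 3.1.** *The law $Q_\mu$ has mean $\mu$ and variance $s^2$. With $x=\mu\mu'/s^2$,*

$$\mathbb E_{Q_0}\Big[\frac{dQ_\mu}{dQ_0}\frac{dQ_{\mu'}}{dQ_0}\Big]\le e^{x+x^2},\qquad \mathbb E_{Q_0}\Big[\frac{dQ_0}{dQ_\mu}\Big]\le e^{3\mu^2/s^2}.$$

The proof is in Appendix A.

**Schedules.** A *schedule* with $q$ stages consists of positive integers $n_k$ and positive reals $s_k,b_k$, for $k\le q$, such that
$$n_{k+1}\ge2n_k,\qquad s_{k+1}\le s_k,\qquad 2s_k^2\le b_k^2\le\min\{1/4,\,2n_ks_k^2\}.$$
Put $\Delta_k=s_k/(10\sqrt{n_k})$. This sequence decreases and satisfies $\Delta_kb_k\le s_k^2/2$. Hence the law $Q^k_\mu$ with parameters $(s_k,b_k)$ exists for all $|\mu|\le\Delta_k$. Moreover,

$$\sum_{k'\le k}\frac{n_{k'}\Delta_k^2}{s_{k'}^2}\le\frac1{100}\sum_{k'\le k}\frac{n_{k'}}{n_k}\le\frac1{50}.\tag{3}$$

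**Classes.** A context is a pair $(k,j)$ of a stage and a *site*. The safe action pays exactly $\Delta_k/2$. The risky action pays a draw from $Q^k_{h(j)}$, where $h$ belongs to a class $\mathcal H$ of functions on sites and $0\in\mathcal H$. There is also an idle context in which both actions pay zero. The resulting class $\mathcal F$ has the same size and eluder dimension as $\mathcal H$. The variances depend only on the context and the action, so announcing them gives no information.

**Blocks.** Fix positive integers $d_0,\ell,K$ and let $D_0=d_0\ell$. Each stage consists of $J$ blocks, where $J\in\{d_0,D_0\}$, so there are $M=qJ$ blocks in all. A block $m$ of stage $k$ has *quota* $u_m=D_0n_k/J$. It repeats one context $(k,j_m)$ until the risky action has been played $u_m$ times or $(KM+1)u_m$ rounds have passed. The block is *refused* if it ends with its quota unfilled. All blocks fit in the horizon provided that

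$$2KqD_0^2\sum_{k\le q}n_k\le T.\tag{4}$$

The *null environment* $P_0$ runs all the blocks with $h=0$. An *alternative for block $m$*, in stage $k$, runs blocks $1,\dots,m$ with some $h$ such that $h(j_m)=\|h\|_\infty=\Delta_k$. All remaining rounds are idle.

It is convenient to give block $m$ a *table* of $u_m$ independent risky rewards, which the learner reads in order. An entry is drawn when it is read, and unread entries are drawn when the block ends.

The *weight* of block $m$ is $\rho_m=u_m\Delta_k/2$. The total weight is

$$R=\sum_m\rho_m=\frac{D_0}{20}\sum_{k\le q}s_k\sqrt{n_k}.\tag{5}$$

Call block $m$ *ambiguous* if every learner that refuses it with probability greater than $1/4$ under $P_0$ also refuses it with probability greater than $\delta$ under some alternative for $m$.

**Lemma 3.2.** *If the ambiguous blocks have total weight at least $3R/4$, then every learner satisfies one of the following:*

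- *(a) under some alternative, $\mathrm{Regret}(T)\ge KR/4$ with probability greater than $\delta$;*
- *(b) under the null, $\mathrm{Regret}(T)\ge R/4$ with probability at least $1/2$.*

*Proof.* Suppose (a) fails. Consider the ambiguous blocks with $\rho_m\ge R/(4M)$. Their total weight $R'$ is at least $R/2$.

Under an alternative for such a block, refusing it costs at least $KM\rho_m\ge KR/4$. Refusal therefore has probability at most $\delta$ under each of these alternatives, and hence at most $1/4$ under $P_0$. By Markov's inequality, with $P_0$-probability at least $1/2$ the refused blocks among them weigh at most $R'/2$. Under the null, each block that is not refused costs $\rho_m$. This gives (b). ∎

This proof does not use the form of the reward laws. We next give two ways to make blocks ambiguous. The first uses the confidence level.

**Lemma 3.3.** *Let $\delta\le1/32$ and $\ell=\lfloor\log(1/\delta)\rfloor$. For every schedule there is a staircase with $d(\mathcal F)\le d_0$ and $|\mathcal F|=d_0q+1$ in which every block is ambiguous.*

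*Proof.* Take $J=d_0$ and sites $1,\dots,d_0$, each visited once per stage. Let $\mathcal H$ consist of $0$ and the functions $\Delta_k\mathbf 1_j$. An independent sequence cannot repeat a site, so $d(\mathcal F)\le d_0$.

Let $P_1$ be the alternative with $h=\Delta_k\mathbf 1_j$ for the block with context $(k,j)$. The event $E$ that this block is refused is determined by the learner's random seed and the tables up to that block. Among these, only the tables at site $j$ have different laws under $P_0$ and $P_1$. By Cauchy–Schwarz, Lemma 3.1 and (3),
$$P_0(E)^2\le P_1(E)\,\mathbb E_0[dP_0/dP_1]\le P_1(E)\,e^{3\ell/50}.$$
Thus $P_0(E)>1/4$ implies $P_1(E)>\delta^{0.06}/16\ge\delta$. ∎

The second uses the size of the class. Among exponentially many candidate functions, some agree with the past noise by chance, and the environment presents one of those.

**Lemma 3.4.** *Let $\delta\le1/32$, $\ell\le d_0$ and $qD_0\le2^\ell$. For every schedule with $q$ stages there is a staircase with $d(\mathcal F)\le800d_0$ and $|\mathcal F|\le e^{6\ell}$ whose ambiguous blocks have total weight at least $3R/4$.*

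The proof is in Appendix B. The two constructions combine as follows.

**Proposition 3.5.** *Let $(d,L,\delta)$ be regular. There is an integer $D_0\in[cD,D]$ such that, for every schedule and every $K$ satisfying (4), some staircase is a $(d,L)$-problem in which every learner satisfies (a) or (b). This holds even with known variances.*

*Proof.* Condition (4) forces $q\le\log_2T$. If $L\le40\log(1/\delta)$, use Lemma 3.3 with $d_0=d$. Otherwise $L\le d$, and we use Lemma 3.4 with $d_0=\lfloor d/800\rfloor$ and $\ell=\lfloor L/800\rfloor$.

For large $C_0$, regularity gives $dq+1\le e^L$ in the first case. In the second it gives $1\le\ell\le d_0$ and $qD_0\le d^2\log_2T\le2^\ell$. In both cases $cD\le d_0\ell\le D$. Now apply Lemma 3.2. ∎

## 4 Lower Bounds with Known Variance

A staircase can be fitted under any profile of standard deviations.

**Theorem 4.1.** *Let $(d,L,\delta)$ be regular and let $n\le T/(2D\log_2T)$. Let $1/3\ge v_1\ge\dots\ge v_n>0$, and put $v_t=0$ for $t>n$. There is a $(d,L)$-problem in which $\sigma_{(t)}\le v_t$ always holds for all $t$, and which has the following property. Even with known variances, every learner has*

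$$\mathrm{Regret}(T)\ge c\sqrt D\,\|v\|_{2,1}-D$$

*with probability greater than $\delta$ in some environment.*

*Proof.* Take $D_0$ from Proposition 3.5, and put $t_k=2^kD_0$. The terms with $t<t_1$ contribute at most $\frac23\sqrt{2D_0}\le\sqrt{D_0}$ to $\|v\|_{2,1}$. In particular, the claim is trivial if $n<t_1$.

Otherwise let $q$ be the largest index with $t_q\le n$, and choose
$$n_k=2^{k-1},\qquad s_k=v_{t_k},\qquad b_k=\sqrt2\,s_k,\qquad K=1.$$
This is a schedule, and (4) holds because $2qD_0n\le T$. There are fewer than $t_k$ risky plays in the first $k$ stages. Hence the $t$-th risky play has standard deviation at most $v_t$, and all other rounds are noiseless.

Since $\sum_{t_k\le t<2t_k}v_t/\sqrt t\le v_{t_k}\sqrt{t_k}$, equation (5) gives
$$R=\frac{\sqrt{D_0}}{20\sqrt2}\sum_{k\le q}v_{t_k}\sqrt{t_k}\ \ge\ \frac{\sqrt{D_0}\,\|v\|_{2,1}-D_0}{20\sqrt2}.$$
Either (a) or (b) now proves the claim. ∎

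For a given total variance, the hardest profiles decay like $t^{-1/2}$. They spend the same variance in every stage.

**Theorem 4.2.** *Let $(d,L,\delta)$ be regular and let $D\log T\le\Lambda\le T^{0.9}/D$. There is a $(d,L)$-problem with $\Lambda_T\le\Lambda$ in which, even with known variances, every learner has*

$$\mathrm{Regret}(T)\ge c\sqrt{D\Lambda\log T}$$

*with probability greater than $\delta$ in some environment. If $\delta=T^{-1/40}$, the same lower bound holds for the expected regret.*

*Proof.* Let $q=\lfloor(\log_2T)/40\rfloor$ and $K=\lceil T^{1/40}\rceil$. Put

$$\lambda=\frac{\Lambda}{qD_0},\qquad n_k=2^{k+2}\lceil\lambda\rceil,\qquad s_k^2=\frac\lambda{n_k},\qquad b_k=\frac12.\tag{6}$$

This is a schedule because $\lambda\ge1$. The left side of (4) is at most $32K2^qD_0\Lambda\le64T^{0.95}\le T$. The total variance is at most $\sum_kD_0n_ks_k^2=\Lambda$, and (5) gives $R=\sqrt{qD_0\Lambda}/20$.

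Proposition 3.5 proves the first claim. If $\delta=T^{-1/40}$, then $\delta K\ge1$, so either (a) or (b) gives expected regret at least $R/8$. ∎

The Lorentz norm also gives an upper bound, so the leading term of Theorem 4.1 is optimal for every profile it covers.

**Proposition 4.3.** *With known variances there is a learner such that, with probability at least $1-\delta$,*

$$\mathrm{Regret}(T)\le4\sqrt{d\beta}\,\|\sigma\|_{2,1}+8d\beta(1+\log T),$$

*where $d=\max\{1,d(\mathcal F,1/T)\}$ and $\beta=16\log(2|\mathcal F|/\delta)$.*

The proof is in Appendix C.

## 5 Lower Bounds with Unknown Variance

Section 5.1 treats the low order term of (1). Section 5.2 determines the minimax rate and the cost of unknown variances. Section 5.3 concerns the algorithm of [8].

### 5.1 The Low Order Term

A learner that does not know the variances cannot distinguish a noiseless action from one that pays rarely. On a staircase it must rule out this possibility at every scale.

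**Theorem 5.1.** *Let $\delta\le1/32$ and $\ell=\lfloor\log(1/\delta)\rfloor$. Let $d,q,K$ be positive integers with $4Kqd^2\ell\,2^q\le T$. There is a problem with $d(\mathcal F)\le d$, $|\mathcal F|=dq+1$ and $\Lambda_T\le\ell/20$ whose null environment is noiseless. With unknown variances, every learner satisfies (a) or (b) in this problem with $R=d\ell q/40$.*

*Proof.* Use the class and blocks of Lemma 3.3 with $d_0=d$, but take $n_k=2^k$ and $\Delta_k=1/(20n_k)$. Let the risky action pay $1/2$ with probability $2h(j)$, and $0$ otherwise. The blocks fit in the horizon, and their total weight is $d\ell q/40$.

Under the alternative $P_1$ with $h=\Delta_k\mathbf 1_j$, the tables at site $j$ have at most $2\ell n_k$ entries. Each has variance at most $\Delta_k/2$, so $\Lambda_T\le\ell/20$. They all vanish with probability at least
$$(1-2\Delta_k)^{2\ell n_k}\ge e^{-2\ell/5}\ge\delta^{2/5}.$$
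In that case the learner sees, up to the end of the block, exactly what it sees under the null. For the refusal event $E$, therefore, $P_0(E)>1/4$ implies $P_1(E)>\delta^{2/5}/4\ge\delta$. Every block is ambiguous, and Lemma 3.2 applies. ∎

**Corollary 5.2** (No horizon-free bound). *Let $q\ge1$ and $\Lambda\ge1$, and let $T$ be large enough in terms of $q$ and $\Lambda$. There is a problem with $d(\mathcal F)=1$, $|\mathcal F|=q+1$ and $\Lambda_T\le\Lambda$ in which, with unknown variances, every learner has*

$$\mathrm{Regret}(T)\ge c\,\big(|\mathcal F|+\sqrt{|\mathcal F|\Lambda}\big)$$

*with probability greater than $1/32$ in some environment. If $\Lambda\ge3q$, this also holds with known variances.*

*Proof.* Take $\delta=1/32$, so that $\ell=3$, and take $d_0=K=1$. If $\Lambda\ge3q$, apply Lemmas 3.2 and 3.3 to schedule (6) with this $q$. Then $R=\sqrt{3q\Lambda}/20$. If $\Lambda<3q$, apply Theorem 5.1 with $d=1$. ∎

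### 5.2 The Minimax Rate and the Cost of Unknown Variances

The next upper bound matches Theorem 4.2, logarithms included.

**Proposition 5.3.** *Given $T$ and $\delta$, there is a learner that needs no variance information and satisfies, with probability at least $1-\delta$,*

$$\mathrm{Regret}(T)=O\Big(\sqrt{d\,\iota\,\Lambda_T\log T}+d\,\iota\log T\Big),$$

*where $d=\max\{1,d(\mathcal F,1/T)\}$ and $\iota=\log(|\mathcal F|\log T/\delta)$.*

The proof is in Appendix D.

*Proof of Theorem 2.1.* The upper bound is Proposition 5.3 with $\delta=1/T$. For the lower bound take $\delta=T^{-1/40}$. Then $(d,L,\delta)$ is regular and $D_T/40\le D\le D_T$. If $\Lambda\ge D_T\log T$, the first term of the rate dominates, and Theorem 4.2 applies.

Suppose instead that $L\le\log T$ and $\log T\le\Lambda<D_T\log T$. The rate is then of order $d\log^2T$, and $d\le T^{1/C_0}$. Theorem 5.1 applies with $q=\lfloor(\log_2T)/40\rfloor$ and $K=\lceil1/\delta\rceil$. It gives expected regret at least $R/8\ge c\,d\log^2T$. ∎

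For the worst profile of a given total variance, knowing the variances does not help. For other profiles it does.

**Theorem 5.4.** *Let $(d,L,\delta)$ be regular with $D\le T^{0.4}$. Consider the guarantee that in every environment, with probability at least $1-\delta$,*

$$\mathrm{Regret}(T)\le\kappa\big(\sqrt D\,\|\sigma\|_{2,1}+D\log T\big).\tag{7}$$

*For every class with $d(\mathcal F)\le d$ and $\log|\mathcal F|\le L$, one can achieve $\kappa=O(1)$ with known variances and $\kappa=O(\sqrt{\log T})$ with unknown variances. For some such class, unknown variances force $\kappa\ge c\sqrt{\log T}$.*

*Proof.* The upper bounds follow from Propositions 4.3 and 5.3 and (2), since regularity gives $\log\log T\le L$.

For the lower bound, use the staircase of Theorem 4.2 with $\Lambda=D\log^2T$, so that $R\asymp\sqrt{D\Lambda\log T}$. We may assume $\kappa\le\sqrt{\log T}$. By (2), the right side of (7) is $O(R\sqrt{\log T})$ in all its environments. This is less than $KR/4$, so (a) fails and (b) holds.

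Now modify the null environment. Before each round of stage $k$ it privately flips a coin with heads probability $4s_k^2$. On heads the risky action pays $\pm1/2$ with equal probabilities, and on tails it pays $0$. The learner's observations and its regret have the same law as before. However, $\sigma_t$ now takes only the values $0$ and $1/2$.

The number $H$ of rounds with $\sigma_t=1/2$ has mean at most $4\Lambda$. Hence $\|\sigma\|_{2,1}\le\sqrt H\le4\sqrt\Lambda$ with probability at least $3/4$. With probability at least $1/2-1/4-\delta>0$, this inequality holds together with (7) and the event in (b). Therefore $R/4\le5\kappa\sqrt{D\Lambda}$, which gives $\kappa\ge c\sqrt{\log T}$. ∎

### 5.3 Limits of Uncertainty Filtered Least Squares

The only removable factor in the leading term of (1) is thus $\sqrt d$. Removing it requires a different algorithm.

A *filtered least squares rule* maintains sets $\mathcal G_t$, starting from $\mathcal G_0=\mathcal F$. It plays an action maximizing $\max_{f\in\mathcal G_t}f(x_t,a)$. Let $\omega_t=\max_{f,f'\in\mathcal G_t}(f-f')(z_t)$. For a family of filters $w_i:[0,1]\to[0,\infty)$, the rule computes

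$$\hat f_{t,i}\in\operatorname*{argmin}_{f\in\mathcal G_{t-1}}\sum_{s<t}w_i(\omega_s)(f(z_s)-r_s)^2,$$

$$\mathcal G_t=\Big\{f\in\mathcal G_{t-1}:\ \sum_{s<t}w_i(\omega_s)(f-\hat f_{t,i})(z_s)^2\le\beta_{t,i}\ \text{ for all }i\Big\}.$$

The radii $\beta_{t,i}\in[0,\infty]$ may be arbitrary functions of the observations and even of the true past variances. The rule is *$\delta$-valid* if in every environment, with probability at least $1-\delta$, it never discards $f_\star$. Algorithm 3 of [8], with the confidence sets analyzed in Lemma 5.8 there, is a $\delta$-valid rule with $w_i=\mathbf 1_{(2^{-i},2^{1-i}]}$.

**Theorem 5.5.** *Let $\delta\le10^{-3}$, let $d\ge2$ and $n\ge\log(1/\delta)$ be integers, and let $T=dn$. There is a class with $d(\mathcal F)=d$ and $|\mathcal F|=d+1$, and an environment with a fixed context sequence, in which every $\delta$-valid filtered least squares rule has*

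$$\Lambda_T=n/8\qquad\text{and}\qquad\mathrm{Regret}(T)\ge\frac d6\sqrt{\Lambda_T\log(1/\delta)}$$

*with probability at least $0.3$.*

*Proof.* Put $\Delta=\frac18\sqrt{\log(1/\delta)/n}$. The contexts $1,\dots,d$ are shown in order, $n$ times each. The safe action pays $\Delta/2$. The risky action has mean $h(j)$, where $h$ is one of $h_0=0$ and $h_j=\Delta\mathbf 1_j$ for $j\le d$. In context $1$ its reward has law $Q_{h(1)}$ with $s^2=1/8$ and $b=1/2$. In the other contexts it is noiseless. The true function is $h_0$.

Let $A$ be the event that $h_1$ is discarded. It has probability at most $\delta$ when $h_1$ is true. By Lemma 3.1 and Cauchy–Schwarz,
$$P_0(A)^2\le\delta e^{24n\Delta^2}=\delta^{5/8}.$$
The law $Q_0$ is symmetric. So with probability at least $1/2-\delta-\delta^{5/16}\ge0.3$, neither $h_0$ nor $h_1$ is discarded and the $n$ table entries for context $1$ have nonpositive sum. We work on this event.

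We show by induction that $h_j\in\mathcal G_t$ whenever $x_t=j$. This implies that the risky action is played and that $\omega_t=\Delta$. The claim holds for $j=1$. For $j\ge2$, the function $h_j$ agrees with $h_0$ on all data collected before context $j$. It therefore belongs to $\mathcal G_t$ in the first round of that context.

In a later round of context $j$, fix $i$ with $w_i(\Delta)>0$; the other filters impose no constraint. Every function that is nonzero on the data has strictly larger loss than $h_0$, so $\hat f_{t,i}$ vanishes on the data. Since $h_1$ survives, $\beta_{t,i}\ge w_i(\Delta)n\Delta^2$. The squared distance from $h_j$ to $\hat f_{t,i}$ is no larger than this, so $h_j$ survives too.

All $dn$ rounds are therefore risky, and the regret is $dn\Delta/2\ge\frac d6\sqrt{\Lambda_T\log(1/\delta)}$. ∎

For $n=d^2$ and fixed $\delta$, this regret is of order $d^2$, while Proposition 5.3 gives $\widetilde O(d^{3/2})$. One noisy context keeps the shared radius large, and each noiseless context then costs as much as the noisy one.

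## 6 Conclusion

We have determined how far (1) can be improved. Its leading term can lose a factor $\sqrt d$, although not by retuning its algorithm, and it can lose neither logarithm. The extra logarithm reflects the gap between the Euclidean and Lorentz norms of the noise profile, which explains why it is absent when the variances are equal.

Our staircases use adaptive contexts and action-dependent variances, both of which the model of [8] allows. We have not determined the exact rates when all actions share one variance. Nor does Theorem 2.1 cover $\Lambda$ close to $T$, or the low order term when $\log|\mathcal F|\gg\log T$. The matching algorithms enumerate $\mathcal F$, and we make no claim about their efficiency.

## References

1. N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. The online set cover problem. STOC, 2003.
2. J. He, Q. Gu. Variance-dependent regret lower bounds for contextual bandits. arXiv:2503.12020.
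3. Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.
4. Z. Jia, J. Qian, A. Rakhlin, C.-Y. Wei. How does variance shape the regret in contextual bandits? NeurIPS, 2024.
5. T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
6. T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
7. Y. Li, Y. Wang, Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.
8. A. Pacchiano. Second order bounds for contextual bandits with function approximation. arXiv:2409.16197.
9. D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
10. K. Wang, O. Oertell, A. Agarwal, N. Kallus, W. Sun. More benefits of being distributional: second-order bounds for reinforcement learning. ICML, 2024.
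11. I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. JRSS B, 2024.
12. C.-Y. Wei, H. Luo, A. Agarwal. Taking a hint: how to leverage loss predictors in contextual bandits? COLT, 2020.
13. C. Ye, Y. Jin, A. Agarwal, T. Zhang. Catoni contextual bandits are robust to heavy-tailed rewards. arXiv:2502.02486.
14. Z. Zhang, J. Yang, X. Ji, S. Du. Improved variance-aware confidence sets for linear bandits and linear mixture MDP. NeurIPS, 2021.
15. H. Zhao, J. He, D. Zhou, T. Zhang, Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: adaptivity and computational efficiency. COLT, 2023.
16. H. Zhao, T. Jin, W. Wang, V. Tan, P. Xu, Q. Gu. Breaking the total variance barrier: sharp sample complexity for linear heteroscedastic bandits with fixed action set. arXiv:2607.23679.

## A Supporting Results

We use Ville's inequality: a nonnegative supermartingale started at $z$ ever exceeds $z/\alpha$ with probability at most $\alpha$. We also use

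$$\frac1{1+y}\le1-y+2y^2\qquad\text{for }y\ge-\tfrac12.\tag{8}$$

*Proof of Lemma 3.1.* The hypotheses give $\mu^2/b^2\le1/16$ and $\mu^2/s^2\le1/8$, and they imply $Q_\mu\ge Q_0/2$ at all three points. The first two moments of $Q_\mu$ are $\mu$ and $s^2+\mu^2$. Its density is
$$\frac{dQ_\mu}{dQ_0}(r)=1+\frac{\mu r}{s^2}+\frac{\mu^2(r^2-s^2)}{s^2(b^2-s^2)}.$$
Under $Q_0$, the functions $1$, $r$ and $r^2-s^2$ are orthogonal, with squared norms $1$, $s^2$ and $s^2(b^2-s^2)$. The first expectation therefore equals $1+x+x^2s^2/(b^2-s^2)\le1+x+x^2$.

The second expectation equals $1+\sum_r(Q_0(r)-Q_\mu(r))^2/Q_\mu(r)$. Since $Q_\mu\ge Q_0/2$, it is at most $1+2(x+x^2)\le1+3x$, where now $x=\mu^2/s^2$. ∎

## B Proofs of Section 3

*Proof of Lemma 3.4.*

**The class.** Take $J=D_0$, so that the quota in stage $k$ is $n_k$. The set $I$ of sites is a disjoint union of groups $I_1,\dots,I_M$, one per block, each of size $G=100\cdot2^\ell$. Then $|I|+1\le100\cdot4^\ell+1\le e^{6\ell}$.

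Draw independent uniform signs $(\varepsilon_{ij})_{i,j\in I}$. For $i\in I_m$, where block $m$ is in stage $k$, define

$$h_i(i)=\Delta_k,\qquad h_i(j)=\Delta_k\varepsilon_{ij}/\sqrt{d_0}\quad(j\ne i).\tag{9}$$

Let $\mathcal H=\{0\}\cup\{h_i:i\in I\}$. By Lemma E.2, $d(\mathcal H)\le800d_0$ with probability at least $0.99$.

**The environments.** Let $Y$ consist of the sites and tables of the blocks before $m$. Write $k'$ for the stage of block $m'$. For $i\in I_m$ put
$$W_i(Y)=\prod_{m'<m}\ \prod_{r\text{ in table }m'}\frac{dQ^{k'}_{h_i(j_{m'})}}{dQ^{k'}_0}(r),\qquad \overline W=\frac1G\sum_{i\in I_m}W_i.$$
The null draws $j_m\in I_m$ with probability proportional to $W_{j_m}(Y)$. Each $i\in I_m$ defines an alternative $P_i$ for block $m$. It has $h=h_i$, it selects the earlier sites by the same rule, and it sets $j_m=i$. Let $\overline P$ be the average of these alternatives.

The probabilities of the site selections cancel in likelihood ratios, so $P_i(Y=y)=P_0(Y=y)W_i(y)$. Therefore
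$$\overline P(Y=y,\,j_m=j)=P_0(Y=y)\frac{W_j(y)}G=\overline W(y)\,P_0(Y=y,\,j_m=j).$$
Under $\overline P$, table $m$ is independent of $(Y,j_m)$ and has entries with law $Q^k_{\Delta_k}$. Put $V_m=\mathbb E_0[\overline W^2]-1\ge0$. For the laws of $(Y,j_m,\text{table }m)$, Lemma 3.1 gives
$$\chi^2(\overline P\,\|\,P_0)\le(1+V_m)e^{0.0101}-1.$$

If $V_m\le0.1$, the total variation distance is at most $\frac12\sqrt{0.12}<0.18$. Refusal of block $m$ is determined by these variables and the learner's seed. Since $1/4-0.18>\delta$, every block with $V_m\le0.1$ is ambiguous. Note that $V_m$ depends on the signs but not on the learner.

**The second moment.** We now average over the signs as well. Under the null, $Y$ is generated without using the rows $i\in I_m$ of the sign matrix. The earlier sites are distinct and lie outside $I_m$. Hence the signs $\varepsilon_{ij_{m'}}$, for $i\in I_m$ and $m'<m$, are independent, uniform and independent of $Y$. The table entries are independent with laws $Q_0^{k'}$.

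Put $y_{m'}=n_{k'}\Delta_k^2/(d_0s_{k'}^2)\le1/(100d_0)$. By (3) and $\ell\le d_0$,
$$\sum_{m'<m}y_{m'}\le\frac\ell{50},\qquad\sum_{m'<m}y_{m'}^2\le\frac1{5000}.$$
Integrating out the tables with Lemma 3.1 gives
$$\mathbb E[W_iW_{i'}]\le\mathbb E\exp\Big(\sum_{m'<m}\big(y_{m'}\varepsilon_{ij_{m'}}\varepsilon_{i'j_{m'}}+y_{m'}^2\big)\Big).$$
For $i\ne i'$ this is at most $\exp(\frac32\sum y_{m'}^2)\le e^{0.0003}$. For $i=i'$ it is at most $2^\ell$. Thus $\mathbb E[V_m]\le e^{0.0003}-1+0.01\le0.011$.

It follows that the blocks with $V_m>0.1$ have expected total weight at most $0.11R$. Their weight exceeds $R/4$ with probability at most $0.44$. Some choice of signs therefore gives both the required weight of ambiguous blocks and the bound on the eluder dimension. ∎

## C Proofs of Section 4

*Proof of Proposition 4.3.* The learner keeps a set $\mathcal G$, initially $\mathcal F$. It chooses $(f_t,a_t)$ to maximize $f(x_t,a)$ over $f\in\mathcal G$ and all actions $a$. If $\mathcal G$ is empty, it plays arbitrarily.

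For each pair $(f,g)$ it keeps a capital $X(f,g)$, initially $1$. In round $t$ it multiplies this capital by $1+\lambda_t(f(z_t)-r_t)$, where
$$h_t=(f-g)(z_t),\qquad\lambda_t=\frac{h_t}{4(\sigma_t^2+|h_t|)},$$
and $\lambda_t=0$ if $h_t=0$. Each factor is at least $1/2$. The function $f$ is discarded once some $X(f,g)$ exceeds $2|\mathcal F|/\delta$.

Each $X(f_\star,g)$ is a martingale, so $f_\star$ survives with probability at least $1-\delta/2$. For $g=f_\star$, inequality (8) bounds the conditional mean of the reciprocal factor by
$$1-\lambda_th_t+2\lambda_t^2(h_t^2+\sigma_t^2)\le1-\lambda_th_t/2.$$
Thus $\exp(\sum_s\lambda_sh_s/2)/X(f,f_\star)$ is a supermartingale. With probability at least $1-\delta/2$, it never exceeds $2|\mathcal F|/\delta$ for any $f$. On the intersection of these events, for every $t$,

$$\sum_{s<t}\frac{(f_t-f_\star)(z_s)^2}{\sigma_s^2+|(f_t-f_\star)(z_s)|}\le\beta,\tag{10}$$

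where $0/0=0$. The regret in round $t$ is at most $e_t=(f_t-f_\star)(z_t)\in[0,1]$.

Sort these numbers as $e_{(1)}\ge e_{(2)}\ge\cdots$. Fix $m$ and suppose $1/T\le\tau<e_{(2m-1)}$. At least $m$ rounds have both $e_t>\tau$ and $\sigma_t\le\sigma_{(m)}$. For these rounds and every real $h$,
$$\frac{h^2}{\sigma_t^2+|h|}\ge\frac{\tau^2}{\sigma_{(m)}^2+\tau}\,\min\{1,h^2/\tau^2\}.$$
Lemma E.1 and (10) give $m/d-1\le\beta(\sigma_{(m)}^2+\tau)/\tau^2$. Hence $m\le2d\beta(\sigma_{(m)}^2/\tau^2+1/\tau)$. Letting $\tau$ increase to $e_{(2m-1)}$, we obtain
$$e_{(2m)}\le e_{(2m-1)}\le2\sigma_{(m)}\sqrt{d\beta/m}+4d\beta/m.$$
This also holds if $e_{(2m-1)}\le1/T$. Summing over $m$ completes the proof. ∎

## D Proofs of Section 5

*Proof of Proposition 5.3.* Put
$$q=\lfloor\log_2T\rfloor,\qquad U=2q^2|\mathcal F|/\delta,\qquad\beta=\log(2U^2),\qquad\gamma=\frac1{4d}.$$
Note that $\beta=O(\iota)$.

**The algorithm.** The learner keeps $\mathcal G$ and chooses $(f_t,a_t)$ optimistically, as in Appendix C. It runs one *tester* for each $g\in\mathcal F$ and each $\tau=2^{-k}$ with $1\le k\le q$. The tester is active in round $t$ if $(f_t-g)(z_t)\in(\tau,2\tau]$.

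A tester works in epochs. Epoch $e\ge1$ uses $\eta=\eta_e=2^{-e-1}$ and lasts $N_e=1+\lceil32d\beta/(\eta\tau)\rceil$ active rounds. Since $N_q>T$, there are at most $q$ epochs. At the start of an epoch the tester sets $X(f)=A(f)=1$ for all $f\in\mathcal F$. Write $Z=\sum_fA(f)/X(f)$. In an active round it proceeds as follows.

1. Let $u(f)$ be $(f-g)(z_t)/\tau$ clipped to $[-1,1]$, and let $\nu=Z^{-1}\sum_fu(f)^2A(f)/X(f)$.
2. While $\nu<\gamma$, multiply every $A(f)$ by $1+u(f)^2$ and recompute $Z$ and $\nu$. Call each iteration a *pass*.
3. Put $\lambda=\eta\gamma/\nu\le1/4$. After observing $r_t$, multiply every $X(f)$ by $1+\lambda u(f)(f(z_t)-r_t)$.
4. Discard from $\mathcal G$ every $f$ with $X(f)>U$.

A pass doubles $A(f_t)$ and multiplies $Z$ by $1+\nu<1+\gamma\le5/4$. The loop therefore terminates.

**Two events.** In every epoch of every tester, $X(f_\star)$ is a nonnegative martingale. By a union bound, $f_\star$ survives with probability at least $1-\delta/2$.

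From now on consider only the testers with $g=f_\star$. With $h=(f-f_\star)(z_t)$ and $u=u(f)$, we have $\tau u^2\le uh\le1$. By (8), step 3 multiplies $1/X(f)$ by a factor whose conditional mean is at most
$$1-\lambda uh+2\lambda^2u^2(h^2+\sigma_t^2)\le1-\lambda\tau u^2/2+2\lambda^2u^2\sigma_t^2.$$
Since $\nu\ge\gamma$, it multiplies $Z$ by a factor whose conditional mean is at most $1-\eta\gamma\tau/2+2\eta^2\gamma\sigma_t^2$.

Within an epoch, let $p$ count the passes so far, let $n$ count the completed active rounds, and let $V$ be the sum of their variances. Then $Z\exp(-\gamma p+\eta\gamma\tau n/2-2\eta^2\gamma V)$ is a supermartingale started at $|\mathcal F|$. With probability at least $1-\delta/2$, at all times in all epochs of these testers,

$$\log Z\le\log U+\gamma p-\eta\gamma\tau n/2+2\eta^2\gamma V.\tag{11}$$

We work on both events.

**A completed epoch.** Now let $p$ and $V$ be the totals for a completed epoch. If $p\ge1$, apply Lemma E.1 to the pairs $(z_t,f_t-f_\star)$, listed once per pass. Since $1+x\ge2^x$ on $[0,1]$, some pass begins with $A(f_t)\ge2^{p/d-1}$. At that moment $X(f_t)\le U$, so (11) gives
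$$(p/d-1)\log2-\log U\le\log U+\gamma p+2\eta^2\gamma V.$$
As $(\log2)/d\ge2\gamma$, we conclude that $\gamma p\le\beta+2\eta^2\gamma V$. This also holds for $p=0$.

At the start of the last round of the epoch, $Z\ge A(f_t)/X(f_t)\ge1/U$. A second use of (11) gives
$$\eta\gamma\tau(N_e-1)/2\le2\beta+4\eta^2\gamma V.$$
By the choice of $N_e$, the left side is at least $4\beta$. Hence $1/\eta_e\le\sqrt{V/(2d\beta)}$.

**Summing the regret.** Let $\Lambda^{(k)}$ be the total variance of the rounds in which the tester $(f_\star,2^{-k})$ is active. By optimism, each of these rounds has regret at most $2\tau$. Epoch $e$ therefore has regret at most $2\tau N_e\le66d\beta/\eta_e$.

These bounds double from one epoch to the next, and every epoch except possibly the last is completed. The regret in the rounds of this tester is thus $O(d\beta+\sqrt{d\beta\Lambda^{(k)}})$.

In each round at most one of the $q$ testers is active. The rounds in which none is active contribute at most $T2^{-q}\le2$. Summing over $k$ and applying Cauchy–Schwarz gives $O(d\beta q+\sqrt{d\beta q\Lambda_T})$. ∎

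## E Eluder Lemmas

The first lemma is a truncated form of the counting argument in [9].

**Lemma E.1.** *Let $g_1,\dots,g_n$ be differences of members of $\mathcal F$, with $n\ge1$ and $g_i(z_i)>\tau$ for all $i$. If $d\ge d(\mathcal F,\tau)$, then for some $i$,*
$$\sum_{j<i}\min\{1,g_i(z_j)^2/\tau^2\}\ge n/d-1.$$

*Proof.* Start with a sequence of empty lists. For $i=1,\dots,n$, append $z_i$ to the first list on which the sum of $g_i^2$ is at most $\tau^2$. Every list is $\tau$-independent, so it has at most $d$ elements. Hence some $z_i$ skips at least $n/d-1$ lists. Each skipped list contributes at least $1$ to the displayed sum. ∎

**Lemma E.2.** *If $|I|\le e^{6\ell}$ and $\ell\le d_0$, then the random class defined by (9) satisfies $d(\mathcal H)\le800d_0$ with probability at least $0.99$.*

*Proof.* Put $u=160d_0$, and let $S$ be a set of $u$ sites. Call two distinct rows $i,i'$ *close on $S$* if $\varepsilon_{ij}\ne\varepsilon_{i'j}$ for fewer than $u/4$ sites $j\in S$. By Hoeffding's inequality, this has probability at most $e^{-u/8}$.

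For the edges of a forest on $I$ these events are independent, because products of independent uniform signs along the edges of a forest are independent. The probability that some $S$ admits a forest of $u$ close pairs is therefore at most
$$|I|^{3u}e^{-u^2/8}\le e^{u(18d_0-20d_0)}<0.01.$$
Assume there is no such forest. Then, for every $S$, fewer than $2u$ rows belong to a close pair.

Let $j_1,\dots,j_n$ be $\epsilon$-independent for some $\epsilon>0$, with $n>u$. These sites are distinct. Let $S$ be the first $u$ of them, and let $V$ be the set of rows that belong to a pair close on $S$. For $p>u$ there is a witness $g=h-h'$ with

$$g(j_p)^2>\sum_{p'<p}g(j_{p'})^2.\tag{12}$$

Let $\Delta\ge\Delta'$ be the sup norms of the two functions. Suppose that one of them is zero, or that their rows are not close on $S$. Then $|g|\ge\Delta/\sqrt{d_0}$ on at least $u/4-2$ sites of $S$. The right side of (12) would exceed $4\Delta^2$, which is impossible since $|g|\le2\Delta$. So the witness comes from two rows in $V$.

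At most $|V|$ positions have $j_p\in V$. Consider a position $p>u$ with $j_p\notin V$, other than the first position of the sequence whose site is outside $V$. Outside $V$, the function $|g|$ equals $(\Delta+\Delta')/\sqrt{d_0}$ where the two rows differ in sign, and $(\Delta-\Delta')/\sqrt{d_0}$ where they agree. By (12), the rows differ at $j_p$ and agree at every earlier site outside $V$.

Thus $j_p$ strictly refines the partition of $V$ by sign patterns on the earlier sites outside $V$. This can happen at most $|V|$ times. Altogether $n\le u+2|V|+1\le5u=800d_0$. ∎
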